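# A Short Proof of Simultaneous Coverage for Structured Conformal Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Xie, Tong, and Sesia proved that their conformal method for matrix completion covers a group of missing entries from one column with any prescribed probability, conditional on the training data. Their proof derives the joint law of the calibration groups and tracks how it changes when one group is exchanged with the test group. We give a short, self-contained proof that needs neither calculation. If the calibration sampler is run until it exhausts the data, its output is uniformly distributed, and the conformalization weights follow by symmetry. The argument applies to the original algorithm and weights, allows tied scores, and holds for arbitrary distributions of the observed set and the test group. It also yields a randomized version of the weights that has a closed form and retains finite-sample coverage.

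**Keywords:** Confidence regions; conformal inference; matrix completion; sampling without replacement; simultaneous inference.

## 1 Introduction

### 1.1 Simultaneous Coverage for Group Recommendations

A system that recommends one product to several people must predict several missing entries in the same column of a rating matrix. For example, a restaurant is a safe suggestion for a family only if none of its members is likely to dislike it. Such decisions call for a confidence region that contains all of the unknown ratings at once.

Liang, Xie, Tong, and Sesia [1] construct such regions by a method called Structured Conformalized Matrix Completion (SCMC). It sets aside groups of observed entries, fits any completion model to the remaining data, and calibrates the region using a weighted quantile of the errors on those groups. Their main theorem guarantees coverage in finite samples. The difficult part is justifying the weights, because the calibration groups are dependent and are drawn differently from the test group.

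### 1.2 Preview of Our Contributions

We reprove this theorem using two observations.

1. **The completed sampler is uniform.** When the sampler stops after $n$ groups, the probability of its output depends on how often it has visited each column. When it runs to the end, all outputs are equally likely.
2. **Symmetry determines the weights.** We then only need to compare the numbers of possible outputs for data sets that differ by one group. Deleting the first group of an output gives this comparison directly.

Coverage then follows from the definition of a quantile. The whole proof is in Appendices A1.1–A1.3 and invokes no external result.

### 1.3 Related Works

The method, its weights, their interpretation through swapping, and the coverage theorem are due to [1], which contains the only earlier proof we know. That proof has three stages: general quantile inflation lemmas, a formula for the joint law of the groups obtained by induction on $n$, and a factor-by-factor analysis of this formula under a swap. The formula includes a triple product over columns, groups, and positions within a group. Our Lemma 1 concerns the same sequence of draws, but completing the sequence makes the product constant, so it never has to be evaluated.

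Our last step, conditioning on the unordered calibration and test data, is standard in conformal inference [2], and its weighted form comes from Tibshirani et al. [3]. General formulations are given by Prinster et al. [4] and Barber and Tibshirani [5]. These can replace the first stage of the proof in [1]. However, they take the joint or conditional law as an input, so they leave the other two stages in place. Those are the stages we simplify.

Gui, Barber, and Ma [6] apply weighted conformal inference to single matrix entries under independent Bernoulli observations. Lee, Kim, and Jung [7] extend that approach to uniformly sampled subsets of entries. Neither setting involves the column-by-column pruning and sampling of SCMC.

### 1.4 Outline of the Paper

Section 2 describes the model. Section 3 recalls the method and states two lemmas and the coverage theorem. Section 4 gives a computational consequence, and Section 5 discusses the scope of the argument. The proofs are in Appendix A1.

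## 2 Setup and Problem Statement

Let $M$ be a fixed real matrix with index set $\Omega=[n_r]\times[n_c]$. For $A\subseteq\Omega$, let $A_c$ be the part of $A$ in column $c$. Fix $K\ge1$. A *group* is an ordered $K$-tuple of distinct indices from one column. In set operations, we identify a group with the set of its indices. We write

$$
\xi(A)=\sum_c\left\lfloor |A_c|/K\right\rfloor,\qquad 
\bar u=K\lfloor u/K\rfloor,\qquad 
(u)_K=u(u-1)\cdots(u-K+1).
$$

We observe $M$ on a random set $\mathcal D_{\rm obs}\subseteq\Omega$ and seek a confidence region for $M_{X^*}\in\mathbb R^K$, where $X^*$ is a random group disjoint from $\mathcal D_{\rm obs}$. Define

$$
\mu(D)=\mathbb P[\mathcal D_{\rm obs}=D],\qquad 
q(x\mid D)=\mathbb P[X^*=x\mid \mathcal D_{\rm obs}=D],
$$

with $\mu(D)q(x\mid D)=0$ whenever $\mu(D)=0$.

In [1], $\mu$ is the law of the set formed by $n_{\rm obs}$ successive draws without replacement, each made with probabilities proportional to known weights $w_j$. For a group $x=(j_1,\dots,j_K)$ of missing indices in column $c$, the test distribution is

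$$
q(x\mid D)=\frac{w^*_{j_1}}{w^*(\Omega\setminus D)}
\prod_{k=2}^K\frac{w^*_{j_k}}{w^*((\Omega\setminus D)_c)-\sum_{l<k}w^*_{j_l}},
\tag{1}
$$

where the $w_j^*$ are known test weights and $w^*(A)=\sum_{j\in A}w_j^*$. A variant in [1] excludes columns with fewer than $K$ missing entries. We allow $\mu$ and $q$ to be arbitrary, which covers both versions.

## 3 Methods

### 3.1 Method Outline

SCMC divides $\mathcal D_{\rm obs}$ into a training set $\mathcal D_{\rm train}$ and calibration groups $X_1,\dots,X_n$. We put $X_{n+1}=X^*$. An arbitrary algorithm computes an estimate $\widehat M$ from the training data. If that algorithm is randomized, we condition on its independent seed throughout.

A prediction rule assigns to each group $x$ regions $\mathcal C(x,\tau,\widehat M)\subseteq\mathbb R^K$ that increase with $\tau\in[0,\infty]$ and equal $\mathbb R^K$ for $\tau\ge1$. The score $S(x)$ is the smallest $\tau$ whose region contains $M_x$, so

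$$
M_x\in\mathcal C(x,\tau,\widehat M)\iff S(x)\le\tau .
\tag{2}
$$

As in the proof in [1], this minimum is taken to be attained. An example is the family of closed cubes with center $\widehat M_x$ and half-width $\tau/(1-\tau)$.

For a distribution $F$ on $[0,\infty]$, let $Q(\beta;F)=\inf\{t:F([0,t])\ge\beta\}$. Given $\alpha\in(0,1)$, SCMC returns

$$
\widehat C=\mathcal C(X^*,\widehat\tau,\widehat M),\qquad
\widehat\tau=Q\Big(1-\alpha;\ \sum_{i=1}^n p_i\delta_{S(X_i)}+p_{n+1}\delta_\infty\Big).
\tag{3}
$$

The next two subsections specify the split and the weights $p_i$.

### 3.2 Completing the Structured Calibration Set

Following [1], we assume $n\le\xi(\mathcal D_{\rm obs})$, so that $n$ groups can be formed. The split is made independently of $X^*$ given $\mathcal D_{\rm obs}$.

> **Algorithm 1** (the calibration sampler of [1, Algorithm 2]).
>
> 1. Independently in each column $c$, choose a uniform subset of the observed indices of size $|(\mathcal D_{\rm obs})_c|\bmod K$. These subsets form $\mathcal D_{\rm prune}$. Call the other observed indices *available*.
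> 2. For $i=1,\dots,n$, draw one available index uniformly, and then draw $K-1$ more uniformly from those available in its column. Each index becomes unavailable once drawn. These $K$ indices, in order, form $X_i$.
> 3. Set $\mathcal D_{\rm train}=\mathcal D_{\rm obs}\setminus(X_1\cup\dots\cup X_n)$.

For the analysis, continue Step 2 until no index is available. Let $Y$ be the possibly empty list of extra groups. Their indices remain in the training set, so the output of SCMC is unchanged.

Define a *packing* of $A\subseteq\Omega$ to be an ordered list of disjoint groups in $A$ that leaves fewer than $K$ indices of $A$ uncovered in each column. A packing therefore has $\lfloor|A_c|/K\rfloor$ groups in column $c$ and $\xi(A)$ groups in total. Let $Z(A)\ge1$ be the number of packings of $A$.

**Lemma 1.** *Given $\mathcal D_{\rm obs}=D$, the list $(X_1,\dots,X_n,Y)$ is a uniformly random packing of $D$, and $\mathcal D_{\rm prune}$ is the set it leaves uncovered.*

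### 3.3 Characterization of the Conformalization Weights

Let $U=\mathcal D_{\rm obs}\cup X^*$. For $i\in[n+1]$, let $c_i$ be the column of $X_i$ and put $a_i=|(\mathcal D_{\rm obs})_{c_i}|$. The weights of [1, Equation (12)], normalized to sum to one, are

$$
p_i\propto\mu(U\setminus X_i)\,q(X_i\mid U\setminus X_i)\,B_i .
\tag{4}
$$

Here $B_i=1$ if $c_i=c_{n+1}$. Otherwise, with $a=a_i$ and $b=a_{n+1}$,

$$
B_i=\frac{\binom{a}{\bar a}}{\binom{a-K}{\bar a-K}}\cdot
\frac{\binom{b}{\bar b}}{\binom{b+K}{\bar b+K}}\cdot
\prod_{k=1}^{K-1}\frac{\bar a-k}{\bar b+K-k}.
\tag{5}
$$

In [1], the factor $q(X_i\mid U\setminus X_i)$ is written out as the $K$ fractions in (1), denoted there by $\widetilde w^*_{x_{i,k}}$. We use (4) only as the definition of the algorithm. The next lemma says that $B_i$ is a ratio of numbers of packings.

**Lemma 2.** *Let $u_i=|U_{c_i}|$ and $g(u)=(u)_K/\lfloor u/K\rfloor$. For all $i\in[n+1]$,*

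$$
B_i=\frac{g(u_i)}{g(u_{n+1})}=\frac{Z(U\setminus X_{n+1})}{Z(U\setminus X_i)}.
$$

*Consequently, $p_i\propto h_U(X_i)$, where*

$$
h_U(x)=\frac{\mu(U\setminus x)\,q(x\mid U\setminus x)}{Z(U\setminus x)}.
\tag{6}
$$

By Lemma 1, $h_U(x)$ is the probability of observing $U\setminus x$, selecting the test group $x$, and producing any one specified packing of $U\setminus x$.

### 3.4 Finite-Sample Coverage Bounds

For the sampling models recalled in Section 2, the following statement is Theorem 1 of [1].

**Theorem 1.** *For any $\mu$ and $q$, any completion algorithm, and any $\alpha\in(0,1)$, the region (3) with weights (4) satisfies*

$$
\mathbb P\big[M_{X^*}\in\widehat C\ \big|\ \mathcal D_{\rm train},\mathcal D_{\rm prune}\big]\ge1-\alpha .
$$

The scores need not be distinct. If $n\le\xi(\mathcal D_{\rm obs})$ can fail, the theorem holds conditional on this inequality. Indeed, $\xi(U\setminus X_i)=\xi(U)-1$ for every $i$, so conditioning $\mu$ on the inequality does not change the normalized weights.

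The same proof gives the following versions of the two companion bounds in [1, Theorems 2 and 3].

**Corollary 1.** *With probabilities and expectations conditional on $\mathcal D_{\rm train}$ and $\mathcal D_{\rm prune}$:*

*(a) If the $n+1$ scores are almost surely distinct, the coverage is at most $1-\alpha+\mathbb E[\max_i p_i]$.*

*(b) Suppose $\mu$ is replaced in (4) by an estimate $\widehat\mu$ that is determined by $(\mathcal D_{\rm train},\mathcal D_{\rm prune})$ and is positive wherever $\mu$ is. The resulting weights $\widehat p_i$ give coverage at least $1-\alpha-\mathbb E[\Delta]$, where $\Delta=\frac12\sum_i|\widehat p_i-p_i|$.*

Part (a) needs a restriction on ties, since the coverage is one when $\widehat M=M$. Part (b) makes no claim about estimates that also use the calibration indices.

## 4 Computational Shortcuts

Under weighted sampling without replacement, $\mu(U\setminus X_i)$ is costly to evaluate. In [1], it is expressed through the integral of Wallenius [8] and approximated by Laplace's method, with an asymptotic justification. Because Theorem 1 holds for every $\mu$, one auxiliary random draw can replace this approximation.

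Assume that all $w_j>0$ and $n_{\rm obs}<|\Omega|$. For $t>0$, define

$$
\lambda(D)=\sum_{j\notin D}w_j,\qquad 
f(D,t)=\lambda(D)e^{-t\lambda(D)}\prod_{j\in D}(1-e^{-tw_j}).
$$

**Corollary 2.** *Under this sampling model, draw $T$ with density proportional to $f(\mathcal D_{\rm obs},\cdot)$, independently of everything else given $\mathcal D_{\rm obs}$. Then the conclusion of Theorem 1 holds with the weights*

$$
p_i\propto\frac{\lambda(U\setminus X_i)}{\prod_{j\in X_i}(e^{Tw_j}-1)}\;q(X_i\mid U\setminus X_i)\;g(u_i).
\tag{7}
$$

Up to a factor common to all $i$, the fraction in (7) is the function $\eta_i(\tau;h)$ of [1] at $\tau^h=e^{-T}$. The only change is therefore to evaluate that function at a random point instead of a mode. The density of $T$ is univariate and log-concave, so adaptive rejection sampling [9] applies.

Conditioning on a threshold such as $T$ is a known device in weighted sampling; see Cohen and Kaplan [10]. Hore and Barber [11] use auxiliary randomization to obtain valid conformal weights in a different setting.

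## 5 Discussion

The proof explains why SCMC has tractable weights. Once $U$ is fixed, the probability (6) of a completed outcome depends only on which group is the test group. The pruning probabilities and the column counts in (5) are two parts of a single normalizing constant, $Z(U\setminus X_i)$.

The columns enter the proof only as a partition of the index set. The same argument therefore applies to groups drawn within rows, within fibers of a tensor, or within strata of any finite population. It does use the uniformity of the draws in Algorithm 1, and it does not address samplers that favor some calibration entries over others.

## A1 Mathematical Proofs

### A1.1 Completing the Structured Calibration Set

**Proof of Lemma 1.** Every completed run produces a packing of $D$. Conversely, every packing comes from exactly one run: prune its uncovered indices, then draw the others in the listed order. All choices are uniform, so it suffices to check that the product of the numbers of options is the same for every run.

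- The number of possible pruned sets depends only on $D$.
- The first indices of the successive groups have $K\xi(D),\,K(\xi(D)-1),\,\dots,\,K$ options.
- Every other draw has as many options as there are available indices in its column. In a column that starts with $Km$ available indices, this count runs through $Km,Km-1,\dots,1$. The first indices of groups are drawn exactly when the count is a multiple of $K$. The other draws therefore contribute each nonmultiple of $K$ in $[Km]$ once.

None of these contributions depends on the run. ∎

### A1.2 Characterization of the Conformalization Weights

**Proof of Lemma 2.** Let $x\subseteq U$ be a group whose column contains $u$ indices of $U$. Deleting the first group is a bijection from the packings of $U$ that start with $x$ to the packings of $U\setminus x$. Hence $Z(U\setminus x)/Z(U)$ is the probability that a uniform packing of $U$ starts with $x$.

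The uniform law is invariant under reordering the groups, so the first group lies in the column of $x$ with probability $\lfloor u/K\rfloor/\xi(U)$. It is also invariant under permuting the $u$ indices in that column, so all $(u)_K$ groups there are equally likely to come first. Thus

$$
\frac{Z(U\setminus x)}{Z(U)}=\frac{\lfloor u/K\rfloor}{\xi(U)}\cdot\frac1{(u)_K}=\frac1{\xi(U)\,g(u)},
$$

which gives the second equality of the lemma.

If $c_i=c_{n+1}$, the first equality reads $1=1$. Otherwise, $u_i=a$ and $u_{n+1}=b+K$ in the notation of (5). The first equality then follows by dividing the identity

$$
\frac{\binom u{\bar u}}{\binom{u-K}{\bar u-K}}\prod_{k=1}^{K-1}(\bar u-k)
=\frac{(u)_K}{(\bar u)_K}\cdot\frac{(\bar u)_K}{\bar u}=\frac{g(u)}K
$$

at $u=a$ by the same identity at $u=b+K$. Substituting into (4) gives $p_i\propto h_U(X_i)$. ∎

### A1.3 Finite-Sample Coverage Bounds

**Proof of Theorem 1.** Fix an event of positive probability of the form

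$$
E=\big\{\mathcal D_{\rm prune}=P,\quad Y=y,\quad \{X_1,\dots,X_{n+1}\}=\{z_1,\dots,z_{n+1}\}\big\}.
$$

This event determines $\mathcal D_{\rm train}$, which consists of $P$ and the indices in $y$. It therefore also determines $U$, $\widehat M$, and the score function $S$.

Fix $i\in[n+1]$, and consider the $n!$ lists consisting of the groups $z_j$, $j\ne i$, in some order, followed by $y$. Each is a packing of $U\setminus z_i$, since its groups are disjoint and leave exactly $P$ uncovered. The event $E\cap\{X^*=z_i\}$ occurs precisely when $\mathcal D_{\rm obs}=U\setminus z_i$, the test group is $z_i$, and the completed sampler returns one of these lists. By Lemma 1,

$$
\mathbb P\big[E\cap\{X^*=z_i\}\big]=n!\,h_U(z_i).
$$

Given $E$, the test score $S(X^*)$ therefore has law

$$
F=\sum_{i=1}^{n+1}\pi_i\delta_{S(z_i)},\qquad 
\pi_i=\frac{h_U(z_i)}{\sum_{j}h_U(z_j)}.
$$

By Lemma 2, SCMC gives the group $z_i$ weight $\pi_i$ on every outcome in $E$. The distribution in (3) is thus obtained from $F$ by moving the mass of the test group to $+\infty$. This cannot decrease a quantile, so $\widehat\tau\ge t:=Q(1-\alpha;F)$ on $E$. By (2),

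$$
\mathbb P[M_{X^*}\in\widehat C\mid E]\ \ge\ \mathbb P[S(X^*)\le t\mid E]=F([0,t])\ \ge\ 1-\alpha .
$$

Averaging over the events $E$ compatible with given values of $\mathcal D_{\rm train}$ and $\mathcal D_{\rm prune}$ proves the theorem. ∎

### A1.4 Additional Coverage Results

**Proof of Corollary 1.** We keep the notation of the preceding proof and work conditional on $E$.

(a) If $S(X^*)>t$, moving the test mass to $+\infty$ leaves the mass of $[0,t]$ unchanged. Then $\widehat\tau\le t$, and coverage fails. The coverage is therefore exactly $F([0,t])$, which is at most $1-\alpha+F(\{t\})$. For distinct scores, $F(\{t\})\le\max_i\pi_i=\max_i p_i$.

(b) The event $E$ determines $\widehat\mu$. By Lemma 2, each $z_i$ receives an estimated weight $\widehat\pi_i$ that is constant on $E$, so $\Delta$ is also constant on $E$. Put $\widehat F=\sum_i\widehat\pi_i\delta_{S(z_i)}$ and $s=Q(1-\alpha;\widehat F)$. As before, the threshold is at least $s$. The coverage is then at least

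$$
F([0,s])\ge\widehat F([0,s])-\Delta\ge1-\alpha-\Delta .
$$

Both claims follow by averaging over $E$. ∎

**Proof of Corollary 2.** Give each index $j$ an independent exponential clock of rate $w_j$. By memorylessness, the set of the first $n_{\rm obs}$ clocks to ring has law $\mu$.

Fix $D$ with $|D|=n_{\rm obs}$. The first ringing time outside $D$ has density $\lambda(D)e^{-t\lambda(D)}$. Independently, all clocks in $D$ ring before time $t$ with probability $\prod_{j\in D}(1-e^{-tw_j})$. Hence $\mu(D)=\int_0^\infty f(D,t)\,dt$, so the pair $(\mathcal D_{\rm obs},T)$ has joint density $f$.

Given $T=t$, the observed set therefore has law

$$
\mu_t(D)\ \propto\ f(D,t)\ \propto\ \lambda(D)\prod_{j\in D}(e^{tw_j}-1),\qquad |D|=n_{\rm obs}.
$$

The joint law of the split and the test group given $\mathcal D_{\rm obs}$ is unchanged. Substituting $\mu_t$ into (4), using Lemma 2, and cancelling the common factor $\prod_{j\in U}(e^{tw_j}-1)$ gives (7). Apply Theorem 1 conditional on $T=t$, and then average over $T$ given $\mathcal D_{\rm train}$ and $\mathcal D_{\rm prune}$. ∎
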